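# RATES OF CONVERGENCE IN CONCAVE EXTENDED LINEAR MODELING: A PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* A theorem of Huang (2001) gives the existence, uniqueness and rate of convergence of the maximum likelihood estimate in a concave extended linear model, whether or not the model is correctly specified. We give a short proof of this theorem. Both the approximation error and the estimation error are read off from one elementary inequality that holds on the whole estimation space, so no shrinking neighborhoods have to be constructed. The proof also shows that a quantity previously required to tend to zero need only be bounded. An example shows that boundedness cannot be relaxed.

*Key words and phrases:* Approximation error, concavity, estimation error, maximum likelihood, method of sieves, misspecified model, rates of convergence.

## 1. Introduction

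Regression functions, log-densities and log-hazards can all be estimated by maximizing a concave criterion over a finite-dimensional space of functions. Building on Stone (1986, 1994) and Hansen (1994), Huang (2001, Theorem 2.1) obtained the rate of convergence for such problems in a single theorem. Our purpose is to simplify its proof.

Let $\mathbf W_1,\ldots,\mathbf W_n$ be independent copies of $\mathbf W$, whose distribution determines an unknown function $\eta$ on a set $\mathcal U$. A candidate function $h$ is judged by a log-likelihood $l(h,\mathbf w)$, which may be a conditional or pseudo log-likelihood. Put
$$\ell(h)=\frac1n\sum_{i=1}^n l(h,\mathbf W_i),\qquad \Lambda(h)=E[l(h,\mathbf W)],$$
and assume that both are finite for bounded $h$. Structural assumptions on $\eta$ are expressed by a linear space $\mathbb H$, the model space, which need not contain $\eta$. In a *concave extended linear model*, $l(\cdot,\mathbf w)$ is concave and $\Lambda$ is strictly concave. The estimation space $\mathbb G=\mathbb G_n\neq\{0\}$ is a finite-dimensional space of bounded functions in $\mathbb H$. The objects of study are
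$$\eta^*=\operatorname*{argmax}_{h\in\mathbb H}\Lambda(h),\qquad \bar\eta=\operatorname*{argmax}_{g\in\mathbb G}\Lambda(g),\qquad \hat\eta=\operatorname*{argmax}_{g\in\mathbb G}\ell(g).$$
The approximation error is $\bar\eta-\eta^*$, and the estimation error is $\hat\eta-\bar\eta$.

The difficulty is that errors are measured in a weak norm, typically an $L_2$ norm, while the curvature of $\Lambda$ and $\ell$ is controlled only on sets bounded in the supremum norm. Huang (2001) deals with this by localization. For each error, he takes a ball whose radius is an undetermined multiple of the anticipated rate. He shows that the ball eventually lies where the curvature is controlled, chooses the multiple so that the criterion is small on the boundary, and concludes by concavity that the maximizer is inside. Huang and Su (2021) extend this approach to penalized splines.

Boundary comparisons of this kind are classical; see Hjort and Pollard (1993). They are now usually packaged as a localization lemma, which takes as input a gradient bound at a point and a curvature bound on a ball around it. See, for example, Spokoiny (2025, Theorem 3.2) and Lerasle and Roche (2026, Lemma 3.1).

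We use instead a Taylor inequality that is valid for increments of every size (Lemma A.1). Its one-line proof shrinks the increment by a factor depending on its norm, which is the convexity trick of van de Geer (2002; 2007, Lemma 4.2). The use of a global Taylor inequality to bound a level set comes from self-concordant analysis (Bach (2010) and Ostrovskii and Bach (2021)), where the inequality is derived from a condition on third derivatives. We claim neither device as new. The observation made here is that, when the shrinking is done in the supremum norm, they give both halves of Huang's theorem directly, and under a weaker hypothesis.

Section 2 states the results, and Section 3 compares the argument with the earlier ones. Appendix A contains the regularity conditions and the entire proof of the theorem. Appendix B contains an example, on which the theorem does not depend.

**Notation.** We write $\|h\|_\infty$ for the supremum of $|h|$ over $\mathcal U$, and $\dot F(f;v)$ for the derivative of $\alpha\mapsto F(f+\alpha v)$ at $\alpha=0$. The constants $K,K_0,M,M_1,M_2$ and $\kappa$ do not depend on $n$.

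## 2. Description of Main Results

### 2.1. Rates of convergence

Errors are measured in a norm $\|\cdot\|$ on $\mathbb H$, scaled as in Huang (2001) so that $\|h\|\le\|h\|_\infty$. It need not come from an inner product. Define
$$N_n=\dim(\mathbb G),\qquad A_n=\sup_{g\in\mathbb G,\ g\ne0}\frac{\|g\|_\infty}{\|g\|}\in[1,\infty),\qquad \rho_n=\inf_{g\in\mathbb G}\|g-\eta^*\|_\infty .$$

We assume Huang's Conditions A.1, A.2 and A.4, which are restated under the same labels in Appendix A. They concern the boundedness of $\eta^*$, the curvature of $\Lambda$ and $\ell$ on uniformly bounded sets, and the size of the score at $\bar\eta$.

**Theorem 2.1.** *Assume Conditions* A.1, A.2 *and* A.4, *and let* $\sup_n A_n\rho_n<\infty$ *and* $A_n^2N_n/n\to0$.

(i) *For every $n$, $\Lambda$ has exactly one maximizer $\bar\eta$ over $\mathbb G$, and* $\|\bar\eta-\eta^*\|^2=O(\rho_n^2)$.

(ii) *With probability tending to one, $\ell$ has exactly one maximizer $\hat\eta$ over $\mathbb G$, and* $\|\hat\eta-\bar\eta\|^2=O_P(N_n/n)$.

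*Hence* $\|\hat\eta-\eta^*\|^2=O_P(N_n/n+\rho_n^2)$.

Theorem 2.1 of Huang (2001) is the special case $A_n\rho_n\to0$, with the existence of $\bar\eta$ asserted only for large $n$.

**Remark 2.1.** The proof also gives $\|\bar\eta-\eta^*\|_\infty=O(A_n\rho_n)$ and $\|\hat\eta-\bar\eta\|_\infty=o_P(1)$. Thus the uniform bounds that Huang uses for conditional density estimation are retained.

### 2.2. The condition on $A_n\rho_n$

No growth of $A_n\rho_n$, however slow, can be permitted in part (i).

**Proposition 2.1.** *Let $\omega_n\to\infty$. There is a concave extended linear model satisfying Conditions* A.1 *and* A.2, *with two-dimensional estimation spaces, such that $\rho_n\to0$ and $A_n\rho_n\le\omega_n$ for large $n$, but* $\liminf_n\|\bar\eta-\eta^*\|\ge1$.

## 3. Conclusion

Each half of Theorem 2.1 follows from one application of Lemma A.1 to the functions that do at least as well as a given competitor. The result is a quadratic inequality for the approximation error and a linear inequality for the estimation error. Solving these gives the rates. It also shows that the two level sets are bounded, which gives existence.

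Several steps of the earlier proof disappear. There is no trial radius, no preliminary check that a ball lies in the region of controlled curvature, and no comparison on a boundary. No constant has to be adjusted to a probability level, and the case $\rho_n=0$ needs no separate treatment. Quoting a localization lemma would shorten the earlier treatment of the estimation error, but the radius and the check would remain, and the boundary comparison would move into the lemma. For the approximation error, such a lemma would also need a gradient bound at a point of $\mathbb G$, which is not among the hypotheses and would have to be derived.

Removing the radius is also what weakens the hypothesis. In Huang's proof, the radius $a\rho_n$ is chosen from the curvature constants. These depend on a uniform bound over the ball, and that bound contains the term $aA_n\rho_n$. The assumption $A_n\rho_n\to0$ serves to break this circle. Here the curvature of $\Lambda$ is used only on the fixed set $\{\|h\|_\infty\le 2K_0+1\}$, where $K_0$ bounds $|\eta^*|$, so the circle does not arise.

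## Appendix A. Proof of Theorem 2.1: rates of convergence

Apart from Taylor's theorem in one variable, we need only two facts about a finite-dimensional normed space: closed bounded sets are compact, and finite concave functions are continuous. In particular, a finite concave function $F$ on $\mathbb G$ attains its maximum as soon as one level set $\{g\in\mathbb G:F(g)\ge F(g_0)\}$, with $g_0\in\mathbb G$, is bounded.

**Lemma A.1.** *Let $\mathbb V\subset\mathbb H$ be a linear space of bounded functions. Let $F:\mathbb V\to\mathbb R$ be concave and twice continuously differentiable along lines, with*
$$\frac{d^2}{d\alpha^2}F(h_1+\alpha(h_2-h_1))\le-M\|h_2-h_1\|^2,\qquad 0\le\alpha\le1,\tag{A.1}$$
*whenever $\|h_1\|_\infty,\|h_2\|_\infty\le K$. If $f\in\mathbb V$ and $\|f\|_\infty\le K-1$, then for every $v\in\mathbb V$,*
$$F(f+v)-F(f)\le\dot F(f;v)-\frac M2\,\frac{\|v\|^2}{1+\|v\|_\infty}.$$

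**Proof.** Put $t=1/(1+\|v\|_\infty)\in(0,1]$, so that $\|f+tv\|_\infty\le K$. Concavity, followed by Taylor's theorem on the segment from $f$ to $f+tv$, gives
$$F(f+v)-F(f)\le\frac{F(f+tv)-F(f)}{t}\le\dot F(f;v)-\frac M2\,t\|v\|^2.\qquad\square$$

### Approximation Error

**Condition A.1.** The functional $\Lambda$ has a maximizer $\eta^*$ over $\mathbb H$, and $\|\eta^*\|_\infty\le K_0$ for some constant $K_0$.

**Condition A.2.** On the bounded functions in $\mathbb H$, $\Lambda$ is twice continuously differentiable along lines. To each $K>0$ correspond $M_1\ge M_2>0$ such that
$$-M_1\|h_2-h_1\|^2\le\frac{d^2}{d\alpha^2}\Lambda(h_1+\alpha(h_2-h_1))\le-M_2\|h_2-h_1\|^2,\qquad 0\le\alpha\le1,$$
whenever $h_1,h_2\in\mathbb H$ and $\|h_1\|_\infty,\|h_2\|_\infty\le K$.

**Proof of Theorem 2.1(i).** Take $M_1,M_2$ for $K=2K_0+1$, and put $\kappa=M_1/M_2\ge1$. By compactness, some $g^*\in\mathbb G$ has $\|g^*-\eta^*\|_\infty=\rho_n$. Since $0\in\mathbb G$, we have $\rho_n\le K_0$, and hence $\|g^*\|_\infty\le K$.

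Let $g\in\mathbb G$ satisfy $\Lambda(g)\ge\Lambda(g^*)$, and put $v=g-\eta^*$. As $\eta^*$ is a maximizer, $\dot\Lambda(\eta^*;h)=0$ for all bounded $h\in\mathbb H$. Lemma A.1 on the left and Taylor's theorem on the right therefore give
$$\frac{M_2}2\,\frac{\|v\|^2}{1+\|v\|_\infty}\le\Lambda(\eta^*)-\Lambda(g)\le\Lambda(\eta^*)-\Lambda(g^*)\le\frac{M_1}2\rho_n^2 .$$
Also,
$$\|v\|_\infty\le A_n\|g-g^*\|+\rho_n\le A_n(\|v\|+2\rho_n).\tag{A.2}$$
Combining the two displays,
$$\|v\|^2\le\kappa A_n\rho_n^2\,\|v\|+\kappa\rho_n^2(1+2A_n\rho_n).$$
For nonnegative numbers, $x^2\le bx+c^2$ implies $x\le b+c$. Taking $b=\kappa A_n\rho_n^2$ and $c=\kappa\rho_n(1+A_n\rho_n)$, we get
$$\|v\|\le\kappa\rho_n(1+2A_n\rho_n).\tag{A.3}$$
The level set is thus bounded, so $\bar\eta$ exists, and it is unique by strict concavity. Now (A.3) with $g=\bar\eta$ gives $\|\bar\eta-\eta^*\|=O(\rho_n)$, and (A.2) gives $\|\bar\eta-\eta^*\|_\infty=O(A_n\rho_n)=O(1)$. $\square$

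### Estimation Error

Huang's Condition A.3, that $\bar\eta$ exists uniquely and is bounded uniformly in $n$, has just been proved. The remaining assumption is the following.

**Condition A.4.** On $\mathbb G$, $\ell$ is twice continuously differentiable along lines, and:

(i) $S_n:=\sup_{g\in\mathbb G,\ g\ne0}|\dot\ell(\bar\eta;g)|/\|g\|=O_P((N_n/n)^{1/2})$;

(ii) to each $K>0$ correspond $M>0$ and events $\Omega_n$, with $P(\Omega_n)\to1$, on which $F=\ell$ satisfies (A.1) for all $h_1,h_2\in\mathbb G$ with $\|h_1\|_\infty,\|h_2\|_\infty\le K$.

**Proof of Theorem 2.1(ii).** Take $M$ and $\Omega_n$ for $K=1+\sup_n\|\bar\eta\|_\infty$. We work on the event $\Omega_n\cap\{4A_nS_n\le M\}$. Its probability tends to one, because $A_nS_n=O_P((A_n^2N_n/n)^{1/2})=o_P(1)$.

Let $g\in\mathbb G$ satisfy $\ell(g)\ge\ell(\bar\eta)$, and put $v=g-\bar\eta$. Lemma A.1 gives $M\|v\|^2\le2S_n\|v\|(1+\|v\|_\infty)$, so
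$$M\|v\|\le2S_n(1+A_n\|v\|)\le2S_n+\frac M2\|v\|.$$
Hence
$$\|v\|\le4S_n/M\qquad\text{and}\qquad\|v\|_\infty\le4A_nS_n/M\le1.$$
The level set is thus bounded, so $\hat\eta$ exists. The level set also lies in $\{g\in\mathbb G:\|g\|_\infty\le K\}$, where $\ell$ is strictly concave by (A.1), so $\hat\eta$ is unique. Taking $g=\hat\eta$ gives $\|\hat\eta-\bar\eta\|\le4S_n/M=O_P((N_n/n)^{1/2})$.

The last assertion of the theorem follows from (i), (ii) and the triangle inequality. $\square$

## Appendix B. Proof of Proposition 2.1: unbounded $A_n\rho_n$

Let $W$ be uniform on $\mathcal U=[0,1)$, and let $\mathbb H$ be the space of right-continuous step functions with the $L_2$ norm. Put $\psi(x)=(1+x^2)^{1/2}-1$ and $l(h,w)=-\psi(h(w)-1)$. Condition A.1 holds with $\eta^*=1$. Since $\psi''(x)=(1+x^2)^{-3/2}$, the model is concave, and Condition A.2 holds with $M_1=1$ and $M_2=\{1+(K+1)^2\}^{-3/2}$.

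Let $k=k_n\ge2$ satisfy $k^2=\omega_n$ for large $n$. Put $I=[0,1/3)$ and $J=[1-k^{-6},1)$, and let $\mathbb G$ be spanned by
$$g_1=1+k^{-1}\mathbf 1_I,\qquad g_2=1+k^3\mathbf 1_J .$$
Then $\rho_n\le\|g_1-1\|_\infty=1/k$. Each member of $\mathbb G$ is constant on $I$, on $J$ and on the interval between them, and all three intervals have length at least $k^{-6}$. Hence $A_n\le k^3$ and $A_n\rho_n\le k^2$.

The proof in Appendix A that $\bar\eta$ exists uniquely used no restriction on $A_n\rho_n$. Write $\bar\eta=ag_1+bg_2$ and $c=a+b-1$. Then $\bar\eta-1$ equals $c+a/k$ on $I$, $c+bk^3$ on $J$, and $c$ on the middle interval, whose length exceeds $1/3$. Since $0\le\psi(x)\le|x|$,
$$\tfrac13\{\psi(c)+\psi(c+a/k)\}\le-\Lambda(\bar\eta)\le-\Lambda(g_2)=k^{-6}\psi(k^3)\le k^{-3}.$$
The identity $x^2=\psi(x)\{\psi(x)+2\}$ shows that $c$ and $c+a/k$ are both $O(k^{-3/2})$. Therefore $c\to0$, $a\to0$ and $b\to1$. Integrating over $J$ alone,
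$$\|\bar\eta-\eta^*\|\ge k^{-3}|c+bk^3|\to1.\qquad\square$$
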